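# Learning nearly minimum nested rectangles with limited storage: when the costs multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ examples from two classes in $d$ dimensions can be classified by $R$ nested axis-parallel rectangles. A learner with room for $S$ examples reads them repeatedly and must output at most $(1+\varepsilon)R$ nested rectangles that classify all of them. We show that the number of passes it needs is
$$\Theta\!\left(\Big(1+\frac1\varepsilon\Big)\, d\,\frac{\log (n/R)}{\log (S/R)}\right).$$
This holds when $S/R$ is between a fixed polynomial in $d$, $\log n$ and $1/\varepsilon$ and a fixed root of $n/R$, when $R$ is at least such a polynomial, and when $d$ is at least a constant times $\log(S/R)$. The lower bound covers all randomized learners. In the same range of storage, and for every $d\ge22$, we also determine the cost of finding a consistent family of any size. Finally, we show that some assumption on the dimension is necessary. For fixed $d$, storage polynomial in $R$ and $\log n$ allows $O(\log n+1/\varepsilon)$ passes, so the costs add instead of multiplying.

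*Keywords:* limited storage, nested hyperrectangles, multi-pass lower bounds

## 1. Introduction

A learner that cannot keep its training set has to read it again. Heath *et al.* (1996) asked how often, for the concept class of nested rectangles. They showed that $R$ passes find $R$ rectangles in any dimension, and that on the line a sampling method needs only polylogarithmically many passes when $S$ is about $R$. They left open the design of efficient algorithms in several dimensions and the construction of approximately optimal concepts. Their own proposal for several dimensions came with the warning that it might find no consistent concept at all.

Three things could make these problems expensive: many examples, many dimensions, and a demand for a nearly minimum answer. We show that the learner pays for the product of the three. Write
$$L=\frac{\log(n/R)}{\log(S/R)},\qquad \kappa=1+\frac1\varepsilon .$$
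The first three results below assume that $(\kappa d\log n)^C\le S/R\le (n/R)^{1/C}$ for a sufficiently large absolute constant $C$.

- If $d\ge C\log(S/R)$ and $R\ge C\kappa^3dL$, then finding at most $(1+\varepsilon)R$ rectangles requires $\Omega(\kappa dL)$ passes (Theorem 6.2). This is our main result.
- If $d\ge22$, then finding *any* consistent nested family, however large, requires $\Omega(\min\{R,dL\})$ passes (Theorem 6.1, where $\kappa=1$).
- Both bounds are tight. A randomized learner comes within a factor $1+\varepsilon$ of the minimum in $O(\kappa dL)$ passes (Theorem 5.1).
- With storage $(R\log n)^{O(d^2\log 2d)}$, the same guarantee takes only $O(d(\log n+1/\varepsilon))$ passes (Theorem 5.2). The assumption on $d$ in the main result therefore cannot be dropped.

For example, let $d=\lceil\log n\rceil$, $\log^6n\le R\le\sqrt n$ and $1/\log n\le\varepsilon\le1$. With storage $R$ times a sufficiently large fixed power of $\log n$, the number of passes is $\Theta(\log^2n/(\varepsilon\log\log n))$.

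## 2. Relevant work

The closest earlier lower bound is that of Heath *et al.* (1996). It gives $R$ passes with $O(R)$ storage for $R$ up to about $\log n/\log\log n$. It concerns exact, deterministic, comparison-based learners, lets the adversary reorder the examples between passes, and does not grow with $d$. Their P-completeness proof, which spends one dimension on each gate of a circuit, is the starting point for our encoding of rules. The concept class was analysed by Helmbold *et al.* (1990).

Lower bounds built on nested intervals go back to Munro and Paterson (1980), and were developed for geometric problems by Chan and Chen (2007) and Guha and McGregor (2008). We use that device inside each stage of our construction. Our communication lemma is a direct-sum version of the pointer chasing argument of Nisan and Wigderson (1993). Chen *et al.* (2022) used pointer chasing against multi-pass proper learners, for a class designed for the purpose. Balcan *et al.* (2012) and Kane *et al.* (2019) study related questions about communication in learning.

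The sampling in Section 5.1 is the reweighting method of Clarkson (1995). Daumé *et al.* (2012) applied reweighting to distributed classification. Assadi *et al.* (2019) used it to solve $d$-dimensional linear programs in $O(dr)$ passes with roughly $n^{1/r}$ storage, and proved a lower bound of $\Omega(r)$ passes. Assadi (2024) used it to approximate matchings in $O(\varepsilon^{-1}\log n)$ passes. The lower bounds given or surveyed in these papers do not reach such products. Our contribution is to show that for nested rectangles the whole product is necessary.

## 3. The limited memory model

The training set is on a one-way tape, and the learner writes rectangles, one at a time, on a write-only tape. The learner knows $n$, $R$ and $\varepsilon$. It may be randomized and must succeed with probability at least $2/3$.

A storage location holds $d$ coordinates or a counter. Our algorithms only copy and compare coordinates, and they tolerate a different order on each pass. For the lower bounds, the coordinates are integers in $[-n,n]$, the order is the same on every pass, and the learner is an arbitrary algorithm with $4Sd\log n$ bits of state.

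Logarithms are to base 2. We put $\sigma=S/R$, and we refer to the storage assumption
$$(\kappa d\log n)^C\le\sigma\le(n/R)^{1/C}\tag{1}$$
as condition (1).

## 4. Preliminaries

A *solution* is a nested sequence of closed axis-parallel rectangles, each with a class, together with a default class, such that every example has the class of the innermost rectangle containing it. An example in no rectangle must have the default class. Throughout, the training set has at most $n$ examples and a solution with at most $R$ rectangles.

Call the classes 0 (blue) and 1 (red). A *chain* from a rectangle $Z$ is a sequence $Z=B_0\supseteq B_1\supseteq\cdots$ in which $B_j$ contains every example of class $j\bmod 2$ that lies in $B_{j-1}$. If a chain reaches the empty set, then each example in $Z$ has the parity of the last term containing it. A chain from $\mathbb R^d$ that reaches the empty set thus gives a solution with default class 0. Conversely, a minimum solution with that default class is a chain.

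The *peeling* from $Z$ is the chain in which each term is as small as possible. It costs one pass per term, and is the simple limited memory algorithm of Heath *et al.* By induction, it lies term by term inside every chain from $Z$, and it can only shrink when $Z$ or the training set shrinks.

Let $r$ be the number of nonempty terms after $B_0$ in the peeling from $\mathbb R^d$. For one of the two ways of naming the classes, $r$ is the minimum size of a solution. For the other it is at most one more, so always $r\le R+1$. Our algorithms try both namings and keep the shorter answer. It is therefore enough for them to produce $(1+\varepsilon)r$ rectangles, and we may assume $\varepsilon\le1$ in their analysis.

## 5. Limited memory algorithms

### 5.1. Following the peeling by sampling

We first show how to follow the peeling with a small slowdown.

**Lemma 5.1.** *Let $n>R$, $\gamma\ge2$, $0<\eta<1$, $\Lambda=\lceil\log_\gamma(n/R)\rceil$ and $\tau=\lceil4d\Lambda/\eta\rceil$. Let $(P_j)$ be the peeling from a given rectangle $Z$. With $\tau$ passes and $O(\gamma\tau dR\log n)$ storage we can compute, with probability at least $1-n^{-2}$, a chain $(B_j)$ from $Z$ with $B_j\subseteq P_{\lceil(1-\eta)j\rceil}$ for all $j$.*

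*Proof.* Ignore the examples outside $Z$. We may assume $\tau\le n$, since otherwise everything fits in storage.

In pass $i$, sample each example independently with probability $\min\{1,\gamma^eR/n\}$, where $e$ is the number of earlier hypotheses that misclassify it. Hypothesis $i$ is the peeling $(Q^i_t)$ of this sample from $Z$. It satisfies $Q^i_t\subseteq P_t$ and is correct on the sample. Hence no example is misclassified by more than $\Lambda$ hypotheses.

There are at most $(n^{2d}+1)^{R+1}$ possible hypotheses. One whose errors have sampling probabilities summing to $a$ is correct on the sample with probability at most $e^{-a}$. So, with probability $1-n^{-4}$, the chosen hypothesis has $a=O(dR\log n)$. The expected sample size starts at most at $R$ and grows by at most $\gamma a$ per pass. Chernoff's bound and a union bound give the stated storage.

We now combine the hypotheses without further passes. Keep counters $u_i$, initially zero, with the invariant $B_j\subseteq Q^i_{u_i}$. At step $j$, let $u'_i$ be whichever of $u_i$ and $u_i+1$ has the parity of $j$. For each of the $2d$ directions, take the $(\Lambda+1)$-th innermost face among the rectangles $Q^i_{u'_i}$, counting empty rectangles as innermost. Intersect $B_{j-1}$ with the rectangle bounded by these faces to get $B_j$. Call $i$ *good* at step $j$ if $B_j\subseteq Q^i_{u'_i}$, and in that case set $u_i=u'_i$.

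An example of class $j\bmod2$ in $B_{j-1}$ lies in $Q^i_{u'_i}$ whenever hypothesis $i$ is correct on it. It is outside at most $\Lambda$ of these rectangles, so it belongs to $B_j$. Thus $(B_j)$ is a chain.

At most $2d\Lambda$ indices fail to be good at any step. Regard all indices as good at step 0. A counter increases whenever its index is good at two consecutive steps, so after step $j$
$$\sum_iu_i\ge j(\tau-4d\Lambda)\ge(1-\eta)j\tau .$$
Some $i$ therefore has $u_i\ge\lceil(1-\eta)j\rceil$, and $B_j\subseteq Q^i_{u_i}\subseteq P_{u_i}$. □

Take $Z=\mathbb R^d$, $\gamma=\sqrt\sigma$ and $\eta=1/\kappa$. Then $B_j$ is empty for $j>(1+\varepsilon)r$. The storage is $O(\sqrt\sigma\,\kappa d^2R\log^2n)$, which is at most $S$ under (1).

**Theorem 5.1.** *Under condition (1), a solution within a factor $1+\varepsilon$ of the minimum can be found in $O(\kappa dL)$ passes.*

A majority vote of the first $2\Lambda+1=O(L)$ hypotheses already classifies every example. Theorem 6.1 will show that the extra factor $d$ is the price of returning nested rectangles.

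### 5.2. Speeding up the algorithm in low dimensions

In low dimensions we can afford a list of starting points spread along the true peeling. We can then peel exactly from all of them at once.

Let $R\ge2$ and $S\ge(R\log n)^{Cd^2\log2d}$. We assume $S<n$, since otherwise one pass suffices. Let $\Phi(Z)$ be the term $B_2$ of the peeling from $Z$, and in this section write $P_t=\Phi^t(\mathbb R^d)$. Call $Z$ an *$h$-anchor at time $t\ge0$* if
$$P_{t+h}\subseteq Z\subseteq P_t .$$
A list of rectangles is *$h$-complete* if it contains $\mathbb R^d$ and, for every $a\ge0$, an $h$-anchor at some time in $[a,a+h]$. The list $\{\mathbb R^d,\emptyset\}$ is $(R+1)$-complete.

**Refining a list.** Suppose we have an $h$-complete list and $w=\lfloor h/(6d+3)\rfloor\ge1$. Apply Lemma 5.1 to all listed rectangles simultaneously, with $\gamma=R^{d^2}$ and $\eta=w/(3h)$. For each $Z$, retain the terms $F_u=B_{2u}$ for the positive multiples $u$ of $w$ up to $3h$. There are $O(d)$ of them, and
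$$\Phi^u(Z)\subseteq F_u\subseteq\Phi^{u-w}(Z).$$
The new list consists of $\mathbb R^d$ and every rectangle whose $2d$ faces are taken, each in its own direction, from terms retained for the same $Z$.

We claim that the new list is $(h-w)$-complete. Fix $a$. The old list has an $h$-anchor $Z$ at a time $a_0\in[a-h,a]$; for $a<h$ this is $\mathbb R^d$. Put $h_1=h+2w$. For $s\in[a,a+h_1]$, let $u$ be the least multiple of $w$ with $u\ge s-a_0+w$. Then $u\le3h$, and monotonicity of $\Phi$ gives
$$P_{s+h_1}\subseteq F_u\subseteq P_s .\tag{2}$$

Say that time $y$ is *marked* for a direction if, in that direction, the face of some $F_u$ lies weakly between the faces of $P_y$ and $P_{y+1}$. By (2), any $h_1$ consecutive times starting in $[a,a+h_1]$ include a marked time for every direction.

Consider the $2d+1$ intervals of $h-w$ consecutive times that start at $a,a+3w,\dots,a+6dw$. Any two overlap or abut, because $6dw\le h-w$. Suppose each of them lacked a mark for some direction. Then two would lack a mark for the same direction, and their union would be an interval of at least $(h-w)+3w=h_1$ times with no such mark. This is impossible.

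So one of the intervals, starting at some $t\in[a,a+h-w]$, has marks for all directions. The corresponding faces bound an $(h-w)$-anchor at time $t$, which proves the claim.

After $O(d\log R)$ refinements we have $h<6d+3$. Each refinement multiplies the length of the list by $O(d)^{2d}$, so the list never exceeds $R^{O(d^2\log2d)}$ rectangles and the computation fits in storage. Since $R^{d^2}\le n$, each refinement takes $O(\log n/\log R)$ passes, for a total of $O(d\log n)$. There are fewer than $n$ calls to Lemma 5.1, so all succeed with probability at least $1-1/n$.

**Joining the pieces.** Put $k=\lceil2h\kappa\rceil$. In $2k$ more passes, compute the first $2k$ terms of the peeling from every listed rectangle. Link $Z$ to $Z'$ if $\Phi^k(Z)\subseteq Z'$.

Take a path of links from $\mathbb R^d$ to a rectangle $Z$ with $\Phi^k(Z)=\emptyset$. Concatenate the peelings along it, and intersect each term with all earlier ones. The result is a chain that reaches the empty set. We use a path for which the concatenation has the fewest nonempty terms.

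To bound this number, suppose $Z$ is an anchor at time $t$ and $\Phi^k(Z)\ne\emptyset$. Then $P_{t+k}\ne\emptyset$, so $t+k\le r/2$. The list has an anchor at a time in $[t+k-2h,\,t+k-h]$. This anchor contains $P_{t+k}$, so $Z$ is linked to it.

Starting from $\mathbb R^d$, we thus get a path of $f$ links ending at a time $t_f$ with $f(k-2h)\le t_f\le r/2$. Its last peeling contributes at most $r-2t_f$ nonempty terms. Since $k-2h\ge2h/\varepsilon$, the total is at most
$$2kf+r-2t_f\le r+4hf\le(1+\varepsilon)r .$$

**Theorem 5.2.** *If $R\ge2$ and $S\ge(R\log n)^{Cd^2\log2d}$, then a solution within a factor $1+\varepsilon$ of the minimum can be found in $O(d(\log n+1/\varepsilon))$ passes.*

## 6. Lower bound

We begin with an informal account. The faces of the rectangles can be made to carry out a computation. Twelve coordinates can force the learner to follow about $L$ pointers in sequence, at finer and finer scales. Placing such stages in series forces about $dL$ pointers. We call this an *epoch*.

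After one epoch the coordinates are used up. To reuse them, the faces must move past all the examples of that epoch, and this erases its result. We therefore copy the result into *timers*, which run down slowly in other coordinates while the first ones are cleared.

We arrange that the true value of the computation outlasts every false value by a margin of about $\Delta$ steps. Each epoch consumes about $dL$ of this margin, so $\Delta\approx KdL$ is enough for $K$ epochs. The whole computation takes about $K\Delta$ rectangles. A solution that does not reveal its result must wait for the true value to expire, which costs about $\Delta$ more. Thus accuracy $1/K$ forces $KdL$ passes.

Sections 6.1 to 6.3 make this precise, and Section 6.4 states and proves the theorems.

### 6.1. Encoding rules by examples

A *rule system* has $D$ *registers*. Each register is a list of *facts* at heights $1,2,\dots$. A *rule* has a nonempty set of facts as premises and a set of facts as conclusions.

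All facts are alive at time 0. A rule *fires* at time $t$ if all its premises are alive then. A fact is alive at time $t+1$ if a rule that fires at time $t$ concludes it, or concludes a higher fact in the same register. By induction, a dead fact stays dead. The system *halts* when all facts are dead.

Represent a set of facts by the vector in $\mathbb Z_{\ge0}^D$ of its greatest heights in each register. We build a training set in $2D$ dimensions from the following examples and their negatives:

- for each rule with conclusions $u$ and premises $v$, the red example $(u,v)$;
- for each fact $f$, at height $b$ in register $j$, the red example $f^\circ=(0,be_j)$ and the blue example $f^\bullet=(be_j,be_j)$.

Any further coordinates are set to zero.

**Lemma 6.1.** *(a) If the system halts by time $t_0$, then the training set has a solution with at most $2t_0$ rectangles.*

*(b) Given any solution, let $\theta(f)$ be the number of its rectangles that contain both $f^\bullet$ and $-f^\bullet$. For each rule and each of its conclusions $f$,*
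$$\theta(f)\ge2+\min\{\theta(g):g\text{ is a premise of the rule}\}.$$

*Proof.* Write $\langle p\rangle$ for the rectangle with corners $p$ and $-p$.

(a) Let $z_t$ represent the facts alive at time $t$. Use the red rectangle $\langle z_t,z_{t-1}\rangle$ followed by the blue rectangle $\langle z_t,z_t\rangle$, for $t=1,\dots,t_0$. All examples lie in $\langle z_0,z_0\rangle$. A red example $\pm(u,v)$ in $\langle z_{t-1},z_{t-1}\rangle$ has $v\le z_{t-1}$, and hence $u\le z_t$. A blue example in $\langle z_t,z_{t-1}\rangle$ lies in $\langle z_t,z_t\rangle$. So these rectangles form a chain, and the last one contains no example.

(b) For $p\ge0$, let $\delta(p)$ count the rectangles of the solution that contain $\langle p\rangle$. Since the rectangles are nested, $\delta(p)\ge\min_i\delta(p_i)$ whenever $p$ is at most the coordinatewise maximum of the $p_i$.

If $p$ is an example, then $\delta(p)$ is the number of rectangles containing one of $p$ and $-p$, and so it determines the class of $p$. The inequality is therefore strict when $p$ is an example of one class and all the $p_i$ are examples of the other.

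Let $x$ be the red example of the rule. From $f^\circ\le f^\bullet$ we get $\delta(f^\circ)>\theta(f)$. From $f^\bullet\le\max(x,f^\circ)$ we then get $\theta(f)>\delta(x)$. This holds for every conclusion $f$.

Finally, $x$ is at most the maximum of the blue examples of the rule's premises and conclusions. So $\delta(x)>\theta(g)$ for one of these facts $g$, and $g$ cannot be a conclusion. □

### 6.2. A communication problem

Fix $N=2^k\ge2$, an even number $\ell\ge2$, and positive integers $m$ and $K$. A *puzzle* is a sequence of $K$ epochs with $m$ stages each. For $1\le i\le\ell$, a stage has a *pointer* in $[N]$ at every string $\lambda_0\cdots\lambda_{i-1}$ of digits from $[N]$. Alice holds these pointers when $i$ is odd, and Bob when $i$ is even.

A stage is entered with a digit $\lambda^*_0$. Following the pointers produces its *true string* $\lambda^*_0\cdots\lambda^*_\ell$, and $\lambda^*_\ell$ is the entry digit of the next stage. The first entry digit is 1. The *answer* is the parity of the last digit. In all, $T=Km\ell$ pointers are followed, and their owners alternate.

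**Lemma 6.2.** *Give the players $q$ puzzles whose pointers are independent and uniform. Suppose they alternately send $T$ messages of at most $b$ bits, Bob first, and the last message includes guesses for the $q$ answers. If the expected fraction of correct guesses is at least $0.6$, then $N\le100\,T^3b/q$.*

*Proof.* Fix the random choices of the protocol. Let $M_1,\dots,M_T$ be the messages, and let $I_j$ be the mutual information between them and puzzle $j$. The puzzles are independent, so $\sum_jI_j\le Tb$.

Fix $j$, and let $Z_1,\dots,Z_T$ be the pointers followed in puzzle $j$. Put $W_t=(M_{<t},Z_{<t})$. Each value of $W_t$ is a condition on Alice's input together with a condition on Bob's, so the inputs are independent given $W_t$. Let $\alpha_t$ be the expected total variation distance of $Z_t$, given $W_t$, from the uniform distribution. Then $\alpha_1=0$.

For $t<T$, let $A_a$ be the pointer that would be followed next if $Z_t=a$. The positions of $A_1,\dots,A_N$ are distinct and are determined by $Z_{<t}$. These pointers belong to the sender of $M_t$, while $Z_t$ belongs to the other player. Given $W_t$, therefore, $Z_t$ is independent of $(M_t,A)$.

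Let $\beta_a$ be the distance of $A_a$, given $(W_t,M_t)$, from uniform. Since $0\le\beta_a\le1$,
$$\alpha_{t+1}=\mathbb E\sum_a\Pr[Z_t=a\mid W_t]\,\beta_a\le\alpha_t+\frac1N\sum_a\mathbb E\beta_a .$$
Given $Z_{<t}$ alone, the $A_a$ are independent and uniform. Hence
$$\sum_aI(A_a;M_{\le t}\mid Z_{<t})\le I(A;M_{\le t}\mid Z_{<t})\le I_j ,$$
where the last step holds because $(A,Z_{<t})$ is a function of puzzle $j$. By Pinsker's inequality and concavity, $\alpha_{t+1}\le\alpha_t+\sqrt{I_j/N}$.

Given $W_T$, the last message is independent of $Z_T$. So guess $j$ is correct with probability at most $\frac12+T\sqrt{I_j/N}$. Averaging over $j$ gives $0.1\le T\sqrt{Tb/(qN)}$. □

### 6.3. The hard training sets

We now turn $q$ puzzles into one rule system. Put
$$\Delta=2(Km\ell+K+2),\qquad H=(K-\tfrac12)\Delta .$$

Registers are divided into blocks of consecutive facts. A *variable* $U$ with range $[M]$ consists of two blocks of $M$ facts, in different registers. We write $U[a]$ for the pair formed by fact $a$ of the first block and fact $M+1-a$ of the second. The pair is alive if both facts are.

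Suppose all facts above these blocks are dead. Then the alive values of $U$ form the smallest interval containing the values just concluded. We order strings lexicographically, so that the strings with a given prefix form an interval.

Each puzzle has the following blocks.

- Variables $U_{e,g}$ and $V_{e,g}$ with range $[N]^{\ell+1}$, for each epoch $e$ and each stage $g\le m$.
- Entry variables $E_{e,g}$ with range $[N]$, for each epoch $e$ and each $g\le m+1$.
- Timers $Y_{e,i,\beta}$ of $\Delta$ facts each, for $e<K$, $i\in[k]$ and $\beta\in\{0,1\}$.
- A clock $G$ of $H$ facts, and two single facts $O_0$ and $O_1$, called flags.

Variables that differ only in $e$ share registers. Timers share a register when they have the same $i$, the same $\beta$ and the same parity of $e$. The clock and each flag have their own registers. All puzzles use the same registers. Earlier puzzles lie above later ones, and within a puzzle earlier epochs lie above later ones. Thus
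$$D=6m+5+4k,\qquad\text{or}\qquad D=6m+5\ \text{ if }K=1 .$$

Write $c(1),\dots,c(k)$ for the bits of $c-1$, where $c\in[N]$. The rules of a puzzle are as follows.

1. For each string $\lambda$ that obeys all of Alice's pointers in stage $(e,g)$: $\ V_{e,g}[\lambda],\,E_{e,g}[\lambda_0]\Rightarrow U_{e,g}[\lambda]$.
2. For each string $\lambda$ that obeys all of Bob's pointers in that stage: $\ U_{e,g}[\lambda]\Rightarrow V_{e,g}[\lambda],\,E_{e,g+1}[\lambda_\ell]$.
3. For $e<K$ and each $c$: $\ E_{e,m+1}[c]\Rightarrow Y_{e,1,c(1)}[\Delta],\dots,Y_{e,k,c(k)}[\Delta]$.
4. For each timer $Y$ and each $b<\Delta$: $\ Y[b+1]\Rightarrow Y[b]$.
5. For $e<K$ and each $c$: $\ Y_{e,1,c(1)}[1],\dots,Y_{e,k,c(k)}[1]\Rightarrow E_{e+1,1}[c]$.
6. For each $c$: $\ E_{K,m+1}[c]\Rightarrow O_{c\bmod2}$.
7. $G[H-\Delta+1]\Rightarrow E_{1,1}[1]$. When $K=1$, this clock premise is omitted.

**Both flags are added as premises to every rule of types 1 to 7.** The remaining rules are

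8. $G[b+1]\Rightarrow G[b]$ for $b<H$, together with $G[1]\Rightarrow G'[H]$ and $O_0,O_1\Rightarrow G'[H]$.

Here $G'$ is the clock of the next puzzle. After the last puzzle, $G'[H]$ is one extra fact at the bottom of the clock register.

Only rules of type 1 depend on Alice's input, and only rules of type 2 depend on Bob's. Since $Km\le H$, $K\Delta\le2H$ and $k\le N$, the number of facts, rules and examples is at most $c_1qHN^{\ell+1}$ for an absolute constant $c_1$.

**Lemma 6.3.** *The training set has a solution with at most $2qH+2$ rectangles.*

*Proof.* Consider one puzzle, and count time from a moment when all facts of earlier puzzles are dead. We show that all its facts are dead from time $H$ on. The system then halts by time $qH+1$, and Lemma 6.1(a) applies.

The clock fact $G[b]$ is dead from time $H-b+1$. For the other blocks we make two claims.

*Clearing.* Let $K\ge2$ and $\rho=\Delta+2m+1$. We claim that the variables of epoch $e$ are dead from time $e\rho$, and its timers from time $e\rho+\Delta$.

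Use induction on $e$. By rule 7 or rule 5, $E_{e,1}$ is dead from time $(e-1)\rho+\Delta+1$. The variables of earlier epochs are dead by then, so they keep nothing below them alive. Once $E_{e,g}$ is dead, $U_{e,g}$ dies within one step, and $V_{e,g}$ and $E_{e,g+1}$ within two. This gives the time $e\rho$. The timers of epoch $e-2$ are already dead at that time, so those of epoch $e$ run down in $\Delta$ more steps.

*Settling.* Let $s_e=1+(e-1)(\Delta+m\ell+1)$. We claim that from time $s_e$ on, no value of $E_{e,1}$ other than the true entry digit is alive. For $e=1$ this follows from rule 7.

Assume it for $e$. Since $\ell\ge2$, we have $s_e>(e-1)\rho$. So by time $s_e$ every fact above the variables and timers of epoch $e$ is dead.

Suppose that from some time $t\ge s_e$ only the true value of $E_{e,g}$ can be alive. Then from time $t+i$, every alive value of $U_{e,g}$ (for odd $i$) or $V_{e,g}$ (for even $i$) agrees with the true string in digits $0,\dots,i$. Indeed, by induction on $i$, each relevant rule that fires has a string agreeing in digits $0,\dots,i-1$, and that string obeys the pointer that fixes digit $i$. The strings with this prefix form an interval.

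Taking $i=\ell$, only the true value of $E_{e,g+1}$ can be alive from time $t+\ell$. Hence only the true value $c$ of $E_{e,m+1}$ can be alive from time $s_e+m\ell$. If $e<K$, the timers $Y_{e,i,\beta}$ with $\beta\ne c(i)$ are dead $\Delta$ steps later. From then on rule 5 can fire only for $c$. As $s_{e+1}>e\rho$, the claim follows for $e+1$.

In the last epoch, rule 6 shows that the flag of the wrong answer is dead from time $s_K+m\ell+1=H-1$. No rule of types 1 to 7 fires after that, so the whole puzzle is dead from time $H$. □

Say that a solution *misses* a puzzle with answer $\beta$ if $\theta(O_\beta)\le\theta(O_{1-\beta})$.

**Lemma 6.4.** *If $K=1$, no solution misses any puzzle. If $K\ge2$, a solution that misses $x$ puzzles has at least $2qH+x\Delta$ rectangles.*

*Proof.* Extend $\theta$ to pairs such as $U[a]$ by taking the minimum. Suppose a puzzle with answer $\beta$ is missed, and let $\mu=\theta(O_\beta)$. Both flags then have $\theta\ge\mu$. So when Lemma 6.1(b) is applied to a conclusion with $\theta\le\mu$, the minimum is attained at a premise other than a flag.

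We trace the true values backwards from $O_\beta$. By rule 6, the true value of $E_{K,m+1}$ has $\theta\le\mu-2$.

Consider a stage whose true exit value $E_{e,g+1}[\lambda^*_\ell]$ has $\theta\le\mu$. Its true string obeys both players. Rule 2 gives
$$\theta(U_{e,g}[\lambda^*])<\theta(E_{e,g+1}[\lambda^*_\ell]),\qquad\theta(U_{e,g}[\lambda^*])<\theta(V_{e,g}[\lambda^*]).$$
By the second inequality, the minimum in rule 1 is not attained at $V_{e,g}[\lambda^*]$. Therefore $\theta(E_{e,g}[\lambda^*_0])<\theta(U_{e,g}[\lambda^*])$. Thus $\theta$ decreases as we go back through a stage.

If $K=1$, we arrive at $\theta(E_{1,1}[1])<\mu$. But the only premises of rule 7 are then the flags, a contradiction.

Let $K\ge2$. Going back from $E_{e+1,1}[c]$ to $E_{e,m+1}[c]$ uses rule 5, then $\Delta-1$ rules of type 4 within one timer, then rule 3. So $\theta$ decreases by at least $2\Delta$. Going back from $E_{1,1}[1]$ to $G[H]$ uses rule 7 and $\Delta-1$ clock rules, and $\theta$ again decreases by at least $2\Delta$. Hence $\mu\ge\theta(G[H])+2K\Delta$. The last rule of type 8 now gives
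$$\theta(G'[H])-\theta(G[H])\ge2K\Delta=2H+\Delta .$$
For every puzzle, missed or not, the clock rules make this difference at least $2H$. Sum over the puzzles. The sum telescopes, and $\theta$ lies between zero and the number of rectangles. □

### 6.4. The trade-offs

**Theorem 6.1.** *Let $d\ge22$, and assume condition (1) with $\kappa=1$. Every learner that outputs a solution, of any size, needs $\Omega(\min\{R,dL\})$ passes.*

**Theorem 6.2.** *Assume condition (1), $d\ge C\log\sigma$ and $R\ge C\kappa^3dL$. Every learner that outputs a solution with at most $(1+\varepsilon)R$ rectangles needs $\Omega(\kappa dL)$ passes.*

*Proof of both theorems.* Let $N=2^k$ satisfy $\sigma^2<N\le2\sigma^2$. Let $\ell_0$ be the largest even number with $c_1N^{\ell_0+1}\le n/R$. By (1), $\ell_0\ge2$ and $\ell_0=\Theta(L)$.

For Theorem 6.1, we may assume $R\ge12$, since one pass is always necessary. Take $K=1$, so that $H=m\ell+3$. Choose $m\le(d-10)/12$ and an even $\ell\le\ell_0$ to maximize $m\ell$ subject to $2H+2\le R$. Then $T=m\ell=\Theta(\min\{R,dL\})$.

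For Theorem 6.2, we may assume $\varepsilon\le1/80$, since otherwise Theorem 6.1 suffices. Take
$$K=\Big\lfloor\frac1{40\varepsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac{d-10-8k}{12}\Big\rfloor,\qquad\ell=\ell_0 .$$
The assumption on $d$ gives $m=\Theta(d)$. Hence $T=\Theta(\kappa dL)$ and $H=O(\kappa^2dL)$.

In both cases put $q=\lfloor(R-2)/(2H)\rfloor$, so that $q\ge1$ and
$$2qH+2\le R\le2qH+3H .$$
The training set of Section 6.3 has dimension $2D\le d$, at most $n$ examples, and coordinates in $[-n,n]$. By Lemma 6.3 it has a solution with at most $R$ rectangles.

A successful output misses at most $q/10$ puzzles. In the first case it misses none, by Lemma 6.4. In the second case the assumption on $R$ gives $q\ge80K$. If $x$ puzzles are missed, then Lemma 6.4 and $H\le K\Delta$ give
$$x\Delta\le(1+\varepsilon)R-2qH\le(2\varepsilon q+4)K\Delta .$$
Therefore $x\le q/20+4K\le q/10$.

Now suppose a learner uses $p\le T/2$ passes. Put the examples of Alice's rules at the end of the tape, and give all the others to Bob. The players simulate the learner by exchanging its state, Bob first, in $2p$ messages.

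They also exchange two bits per puzzle. For $\beta=0,1$, a bit records whether some rectangle written so far contains both of $\pm O_\beta^\bullet$ but not both of $\pm O_{1-\beta}^\bullet$. When the output is a solution, the final value of this bit is 1 exactly if $\theta(O_\beta)>\theta(O_{1-\beta})$. These bits therefore give the answer to every puzzle that is not missed, however long the output is. The expected fraction of correct guesses is at least $\frac23\cdot\frac9{10}=0.6$.

Repeat the last message until there are $T$ messages. Since $R\le5qH$, each has length at most
$$b=4\sigma Rd\log n+2q=O(q\,\sigma Hd\log n).$$
We have $T\le H=O(\kappa^2d\log n)$, so Lemma 6.2 yields
$$N=O(\sigma H^4d\log n)=\sigma\cdot O\big((\kappa d\log n)^8\big).$$
Under (1) this is at most $\sigma^2$, contrary to the choice of $N$. Hence $p>T/2$. □

## 7. Conclusions

Table 1 collects the bounds. The upper bound in its first row is the better of peeling and Theorem 5.1.

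**Table 1.** Number of passes, with $L=\log(n/R)/\log(S/R)$ and $\kappa=1+1/\varepsilon$.

| Required output | Assumptions | Passes |
|---|---|---|
| Any solution | (1) with $\kappa=1$; $d\ge22$ | $\Theta(\min\{R,dL\})$ |
| At most $(1+\varepsilon)R$ rectangles | (1); $d\ge C\log(S/R)$; $R\ge C\kappa^3dL$ | $\Theta(\kappa dL)$ |
| At most $(1+\varepsilon)R$ rectangles | $R\ge2$; $S\ge(R\log n)^{Cd^2\log2d}$ | $O(d(\log n+1/\varepsilon))$ |

The one-dimensional sampling algorithm of Heath *et al.* thus has a counterpart in many dimensions that is guaranteed, with high probability, to find a nearly minimum concept. In the range of the second row, no learner can improve on it by more than a constant factor.

The last two rows show that the dimension changes the form of the trade-off. Fix $d$, let $\varepsilon=1/\log n$ and $R=\lceil\log^5n\rceil$, and let $S$ be a sufficiently large power of $\log n$. For large $n$, every assumption of Theorem 6.2 holds except the one on $d$, and $\kappa dL$ has order $\log^2n/\log\log n$. Theorem 5.2 nevertheless uses only $O(\log n)$ passes. Once $d$ reaches a suitable constant times $\log\log n$, with $S$ unchanged, the product is unavoidable.

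Several cases remain open. We have not determined the trade-off for small $\varepsilon$ when $d$ is below $\log(S/R)$ but too large for Theorem 5.2. Our bounds also leave out storage within a constant factor of $R$, and our lower bounds depend on an adversarial, though fixed, order of the examples.
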